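# Initial Velocity Margins for Connectivity-Preserving Consensus with Bounded Actuation and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large an initial velocity mismatch between neighbours a network can tolerate if it must reach consensus without losing any link of a fixed graph. The controllers may be nonlinear and heterogeneous, and may know the graph, share a clock, measure absolute states and relay data. Let $D$ be the graph diameter, $r$ the communication radius and $\epsilon$ the initial slack of the links. Let $a$, $\tau$ and $V$ bound the accelerations, the delays and the initial speeds. The paper proves that: (1) for double integrators and $D\ge3$, the largest tolerable mismatch lies between $\min\{2V,\epsilon/T\}$ and $\min\{2V,34r/T\}$, where $T=\min\{V/a,\ \tau D+\sqrt{\epsilon D/a}\}$; (2) if $D\to\infty$ and $V/D\to\infty$, with $\tau>0$ and the other parameters fixed, it is at most $(2+o(1))(\sqrt r+\sqrt\epsilon)^2/(\tau D)$ on all graphs, with equality on trees and rectangular grids; (3) in the same regime it equals $(2+o(1))\epsilon/(\tau D)$ on rings, which are asymptotically the worst graphs for scalar agents; and (4) bounds of the form (1) hold for Euler-Lagrange agents with known dynamics whose actuators overcome gravity and Coriolis forces at speed $V$.

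## I. Introduction

Connectivity-preserving consensus brings the agents of a multi-agent system (MAS) together while keeping neighbours within communication range [2], [3]. For agents with inertia and bounded actuation, its feasibility depends on the initial velocities. Yang, Constantinescu and Shi [1] show that two agents which separate fast enough must lose their link. They also design a controller for Euler-Lagrange MAS-s with bounded actuation and communication delays, under the assumption that all agents start from rest. This paper will quantify how far that assumption can be relaxed by any distributed controller.

For MAS-s in motion, existing work gives sufficient conditions. Without delays, admissible initial states are known for double integrators [4] and for Euler-Lagrange agents [5] with bounded actuation. With delays, sufficiently large gains preserve connectivity when actuation is unrestricted [6], and virtual systems give synchronization with bounded inputs when range is unrestricted [7]. These results do not say what no controller can achieve when delays and actuation bounds act together. This paper will show that their combination can be much more restrictive than either one alone.

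For large networks, limits of local feedback are known for linear controllers [8]. The closest result is due to Farnam and Sarlette [9]. They use finite propagation speed, and a disturbance that varies linearly along a chain, to rule out string stability for nonlinear discrete-time controllers. Their controllers are homogeneous and use only relative measurements, and they note that absolute velocity feedback removes the obstruction. This paper will drop both restrictions, with the actuation bound taking their place, and will construct controllers that match the resulting constants. Its impossibility proofs chain together indistinguishable executions, a technique from clock synchronization and approximate agreement [10]–[12].

The contributions concern the *velocity margin*, the largest initial velocity mismatch between neighbours that a distributed controller can always tolerate.

- First, the paper determines the margin of double integrators within a factor $34r/\epsilon$ on every graph of diameter $D\ge3$. When no speed bound is known, any fixed positive delay changes its order from $D^{-1/2}$ to $D^{-1}$.
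- Second, the paper finds the exact asymptotic margin of trees, rectangular grids and rings in every dimension, for positive delay and a speed bound that grows at least in proportion to $D$.
- Third, in that regime the paper shows that trees are asymptotically the best graphs of a given diameter and that, for scalar agents, rings are the worst.
- Fourth, the paper transfers the first result to Euler-Lagrange agents with known dynamics and sufficient actuation.

## II. Connectivity Preservation

This section introduces the communication model and defines the velocity margin.

Consider $N$ agents with positions $\mathbf q_i\in\mathbb R^n$ on a fixed, connected, undirected graph with edge set $\mathcal E$. Let $d(i,j)$ be the hop distance, $D\ge 1$ the diameter, and $\mathcal N_i^k=\{j:d(i,j)\le k\}$. For $\mathbf y=(\mathbf y_1,\dots,\mathbf y_N)$, write
$$[\mathbf y]=\max_{(i,j)\in\mathcal E}\|\mathbf y_i-\mathbf y_j\|.$$
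The convex hull of the $\mathbf y_i$ has diameter at most $D[\mathbf y]$. Throughout, $0<\epsilon\le r$, $b=r-\epsilon$, $V\in(0,\infty]$ and $z_+=\max\{z,0\}$.

**Assumption 1.** The initial positions $\mathbf x_i=\mathbf q_i(0)$ and velocities $\mathbf v_i=\dot{\mathbf q}_i(0)$ obey
$$[\mathbf x]\le b,\qquad [\mathbf v]\le w,\qquad \|\mathbf v_i\|\le V\ \text{ for all } i.$$

The value $V=\infty$ means that no speed bound is known in advance.

**Assumption 2.** All information between agents travels along the edges in $\mathcal E$, with unknown and possibly time-varying delays of at most $\tau\ge0$. A signal already in transit at $t=0$ may depend on the initial state of its sender, but not on that of any other agent.

**Definition 1.** A distributed controller gives each agent a deterministic causal rule that computes its input and outgoing signals from its own state history and its received signals. The rules may depend on the agent, the graph, the time and all problem parameters. They must determine the motion uniquely.

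**Problem 1.** Find a distributed controller that respects the actuation bounds and ensures $[\mathbf q(t)]<r$ for all $t\ge0$ and $[\mathbf q(t)]\to0$, for all initial states and delays allowed by Assumptions 1 and 2.

**Definition 2.** A finite $w\ge0$ is *feasible* if Problem 1 has a solution. The *velocity margin* $w^*$ is the supremum of the feasible $w\le2V$.

Every value below a feasible one is feasible. Values above $2V$ add no initial states.

**Remark 1.** As in the Euler-Lagrange analysis of [1], every initial link must be kept and no new link is used. Definition 1 covers proxies, observers and adaptation laws, so the impossibility results below apply to all such designs.

**Lemma 1.** Let all delays equal $\tau>0$. For every integer $k\ge0$, the motion of agent $i$ on $[0,k\tau]$ depends only on the initial states in $\mathcal N_i^k$.

*Proof.* The case $k=0$ is trivial. For $k\ge1$, the claim is proved by induction for the motion and the outgoing signals on $[0,k\tau)$. The signals received before time $\tau$ depend only on the initial states of the neighbours, which gives $k=1$. A signal received from neighbour $j$ before time $(k+1)\tau$ was sent before time $k\tau$. It therefore depends only on the initial states in $\mathcal N_j^k\subseteq\mathcal N_i^{k+1}$. Continuity of the motion covers the endpoint. ∎

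## III. Double-Integrator Networks

This section considers the agents
$$\ddot{\mathbf q}_i=\mathbf u_i,\qquad \|\mathbf u_i\|\le a,\qquad 0<a<\infty .$$
It first derives necessary conditions for feasibility and the order of the margin. It then constructs controllers that meet those conditions asymptotically.

### A. Conflict Between Delays and Bounded Actuation

The necessary conditions use the actuation bound only through
$$\|\mathbf q_i(t)-\mathbf x_i-t\mathbf v_i\|\le at^2/2. \tag{1}$$

**Lemma 2.** Let $w>0$ be feasible. Let $k\ge0$, $\ell$ and $M\ge1$ be integers with $2k<\ell\le D$. Put $L=\ell-2k$ and suppose that $wML\le2V$. Then
$$b+wt-\frac{at^2}{ML}<\frac{r\ell}{L}\qquad\text{for }0\le t\le k\tau. \tag{2}$$
If $M=1$, then (2) holds for all $t\ge0$.

*Proof.* Fix a controller that solves Problem 1, and let all delays equal $\tau$. Choose agents $p,p'$ with $d(p,p')=\ell$, and set
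$$\varphi_i=\min\{L,(d(p,i)-k)_+\}.$$
Then $[\varphi]\le1$, $\varphi=0$ on $\mathcal N_p^k$, and $\varphi=L$ on $\mathcal N_{p'}^k$.

Define the levels $\alpha_m=(m-M/2)L$ for $m=0,\dots,M$. For $m=0,\dots,M-1$, let
$$y^m=\begin{cases}\alpha_m+\varphi,& m\text{ even},\\ \alpha_{m+1}-\varphi,& m\text{ odd}.\end{cases}$$
Fix a unit vector $\mathbf e$. Execution $m$ is the motion that starts from
$$\mathbf x_i=b\,y_i^m\mathbf e,\qquad \mathbf v_i=w\,y_i^m\mathbf e. \tag{3}$$
It satisfies Assumption 1, because $[y^m]\le1$ and $|y_i^m|\le ML/2$.

Let $i_m=p$ for even $m$ and $i_m=p'$ for odd $m$. The profile $y^m$ equals $\alpha_m$ on $\mathcal N_{i_m}^k$ and $\alpha_{m+1}$ on $\mathcal N_{i_{m+1}}^k$. By Lemma 1, for $0<m<M$ the number $z_m=\mathbf e^{\mathsf T}\mathbf q_{i_m}(t)$ is the same in executions $m-1$ and $m$. Define $z_0$ in execution $0$ and $z_M$ in execution $M-1$.

Execution $m$ preserves a path of $\ell$ links between $p$ and $p'$, so $z_{m+1}-z_m<r\ell$. Summing over $m$ and applying (1) to $z_0$ and $z_M$ gives
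$$ML(b+wt)-at^2\le z_M-z_0<Mr\ell,$$
which is (2). For $M=1$, Lemma 1 is not used and $t$ is arbitrary. ∎

The choice $k=0$, $M=1$ and $t=w\ell/(2a)$ yields
$$w^2\ell<4a\epsilon\qquad\text{whenever }1\le\ell\le D\text{ and }w\ell\le2V. \tag{4}$$
For $\ell=1$, this is the two-agent obstruction of [1], [5].

A stronger condition holds on rings. Its proof uses a linear profile, as in [9], and unrolls the ring into a line, as in the covering arguments of [13].

**Lemma 3.** Let the graph be a ring and let $w>0$ be feasible. Let $k\ge0$ and $H\ge1$ be integers with $2k+1\le D$ and $wH\le V$. Then
$$b+wt-\frac{at^2}{2H}<r\qquad\text{for }0\le t\le k\tau. \tag{5}$$

*Proof.* Label the agents by the integers modulo $N$, let all delays equal $\tau$, and let $\operatorname{sat}$ denote projection onto $[-H,H]$. For $m=-H,\dots,H-1$, start execution $m$ from (3) with
$$y_i^m=\operatorname{sat}\big(m-k+d(m-k,i)\big).$$
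Assumption 1 holds. Because $2k+1\le D$, one has $y_j^m=\operatorname{sat}(j)$ for all integers $j\in[m-k,m+k+1]$.

By Lemma 1, for $-H<m<H$ the number $z_m=\mathbf e^{\mathsf T}\mathbf q_m(t)$ is the same in executions $m-1$ and $m$. Define $z_{-H}$ in the first execution and $z_H$ in the last. Execution $m$ gives $z_{m+1}-z_m<r$. Summation and (1) give $2H(b+wt)-at^2<2Hr$. ∎

**Remark 2.** For $V=\infty$, letting $M\to\infty$ in (2) gives
$$w^*\le\frac1{k\tau}\Big(\frac{rD}{D-2k}-b\Big),\qquad 1\le k<D/2,$$
for every finite $a$. With unbounded actuation, every $w$ is feasible. Indeed, the input $\mathbf u_i=-\mathbf v_i/t_0$ stops all agents at time $t_0$ and stretches each link by at most $wt_0/2$. Hence, without a speed bound, strong actuators do not approach the performance of unbounded ones.

### B. Order of the Margin

Define
$$T(a)=\min\Big\{\frac Va,\ \tau D+\sqrt{\frac{\epsilon D}{a}}\Big\}.$$
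The first term is the time needed to stop without communication. The second is the time scale on which the agents can learn a common velocity and match it.

**Proposition 1.** For every connected graph with $D\ge3$, every $\tau\ge0$ and every $V\in(0,\infty]$,
$$\min\Big\{2V,\frac{\epsilon}{T(a)}\Big\}\le w^*\le\min\Big\{2V,\frac{34\,r}{T(a)}\Big\}.$$

*Proof.* Write $T=T(a)$ and $S=\sqrt{\epsilon D/a}$.

*(i) Lower bound.* Let $w=\min\{2V,\epsilon/T\}$.

If $T=V/a$, apply $\mathbf u_i=-(a/V)\mathbf v_i$ until all agents stop, at time $V/a$. Each link grows by at most $wV/(2a)<\epsilon$.

Otherwise $T=\tau D+S$. The agents coast until time $\tau D$ while relaying the initial state of agent 1. They then apply $\mathbf u_i=a(\mathbf v_1-\mathbf v_i)/(wD)$ for a time $wD/a$, after which all velocities equal $\mathbf v_1$. With $\xi=\tau D/T<1$, each link grows by at most
$$w\tau D+\frac{w^2D}{2a}\le\epsilon\Big(\xi+\frac{(1-\xi)^2}{2}\Big)=\epsilon\,\frac{1+\xi^2}{2}<\epsilon. \tag{6}$$
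The agents then brake with a common input, which changes no link.

In both cases the agents come to rest at positions $\mathbf p_i$ with $[\mathbf p]<r$. After time $\tau D$, all of them can compute $\mathbf p_1$ from the relayed data. They finish along $\mathbf q_i=\mathbf p_i+\chi(t)(\mathbf p_1-\mathbf p_i)$, where the common smooth function $\chi$ rises from 0 to 1. No link lengthens. Since $\|\mathbf p_1-\mathbf p_i\|\le rD$, a sufficiently slow $\chi$ keeps all accelerations at most $a$ and all speeds at most $V$.

*(ii) Upper bound.* Let $0<w\le2V$ be feasible. There are three cases.

1. Suppose $wD>2V$. Apply (4) with $\ell=\lfloor2V/w\rfloor\ge V/w$. Then $w<4a\epsilon/V\le4\epsilon/T$.

2. Suppose $wD\le2V$ and $\tau D\le S$. Then $T\le2S$, and (4) with $\ell=D$ gives $w<2\epsilon/S\le4\epsilon/T$.

3. Suppose $wD\le2V$ and $\tau D>S$. Then $T\le2\tau D$. Take $\ell=D$, $k=\lfloor D/3\rfloor\ge D/5$ and $t=T/10\le k\tau$, so that $L\ge D/3$. For finite $V$, take $M=\lfloor2V/(wL)\rfloor\ge1$. Then $ML\ge V/w$, and $t\le V/(10a)$ gives $at^2/(ML)\le wt/10$. For $V=\infty$, choose $M$ large enough for the same inequality. Now (2) gives $0.9\,wt<3r$, so $w<34r/T$. ∎

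**Remark 3.** For $V=\infty$ and fixed $r,\epsilon,a$, the margin has order $D^{-1/2}$ when $\tau=0$ and order $D^{-1}$ for each fixed $\tau>0$.

For finite $V$, the delay enlarges $T$ by a factor of at most
$$1+\min\Big\{\frac{V}{aS},\frac{\tau aS}{\epsilon}\Big\}\le1+\sqrt{V\tau/\epsilon}.$$
Thus, for fixed $r/\epsilon$, delays change the order of the margin only if an agent can travel much farther than the slack during one delay. This effect is absent for a MAS known to start from rest.

### C. Contraction of the Links

The controllers above spend only the initial slack. A better controller shortens the links while information is still arriving. Like the designs in [1], [7], it moves each agent along a virtual trajectory. Here that trajectory is computed from the initial states in a growing neighbourhood.

**Definition 3.** A *contraction schedule* with coefficients $\theta_0,\dots,\theta_{D-1}$ is a family of maps $F_0,\dots,F_D$ on $(\mathbb R^n)^N$ such that:

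1. $F_0(\mathbf y)=\mathbf y$, and $F_D(\mathbf y)_i=\mathbf y_1$ for all $i$;
2. $F_k(\mathbf y)_i$ lies in the convex hull of the $\mathbf y_j$ and depends only on those with $j\in\mathcal N_i^k$;
3. $[F_k(\mathbf y)]\le\theta_k[\mathbf y]$ for $k<D$.

**Lemma 4.** Let $\tau>0$ and $h>0$, and let a contraction schedule be given. Put $t_1=\tau D+2h$ and suppose that
$$a_0:=a-\frac{2wD}{h}-\frac{2D(b+wt_1)}{h^2}\ge0 .$$
Define $\beta(t)=\int_0^t(1-a_0s/V)_+\,ds$, so that $\beta(t)=t$ when $V=\infty$. Then $w$ is feasible if
$$\theta_k\big(b+w\beta((k+1)\tau+2h)\big)<r,\qquad k=0,\dots,D-1. \tag{7}$$

*Proof.* Let $\kappa(t)=\min\{D,\lfloor t_+/\tau\rfloor\}$, and define
$$\hat{\mathbf x}(t)=\frac1{h^2}\int_0^h\!\!\int_0^hF_{\kappa(t-s-s')}(\mathbf x)\,ds\,ds' .$$
Define $\hat{\mathbf v}$ from $\mathbf v$ in the same way. Agent $i$ applies the second derivative of
$$\mathbf q_i(t)=\hat{\mathbf x}_i(t)+\beta(t)\hat{\mathbf v}_i(t). \tag{8}$$
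For $t<\tau$ this equals $\mathbf x_i+\beta(t)\mathbf v_i$, so it has the correct initial state. The input at time $t$ uses only maps $F_k$ with $k\tau\le t$. Relaying delivers the required initial states by that time.

*Actuation.* The derivative $\dot{\hat{\mathbf v}}_i$ is $1/h$ times a difference of two points in the convex hull of the $\mathbf v_j$. Hence $\|\dot{\hat{\mathbf v}}_i\|\le wD/h$. Almost everywhere,
$$\ddot{\hat{\mathbf v}}=h^{-2}\big(F_{\kappa(t)}(\mathbf v)-2F_{\kappa(t-h)}(\mathbf v)+F_{\kappa(t-2h)}(\mathbf v)\big).$$
Hence $\|\ddot{\hat{\mathbf v}}_i\|\le2wD/h^2$, and likewise $\|\ddot{\hat{\mathbf x}}_i\|\le2bD/h^2$. These derivatives vanish after $t_1$. Moreover, $\beta(t)\le t$, $0\le\dot\beta\le1$ and $\|\ddot\beta\,\hat{\mathbf v}_i\|\le a_0$. Therefore
$$\|\ddot{\mathbf q}_i\|=\|\ddot{\hat{\mathbf x}}_i+\beta\ddot{\hat{\mathbf v}}_i+2\dot\beta\dot{\hat{\mathbf v}}_i+\ddot\beta\hat{\mathbf v}_i\|\le a.$$

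*Connectivity.* The configuration $\mathbf q(t)$ is a convex combination of the configurations $F_k(\mathbf x)+\beta(t)F_k(\mathbf v)$ with $k=\kappa(t-s-s')$. If $k=D$, all links of that configuration have length zero. If $k<D$, then $t<(k+1)\tau+2h$, and (7) makes all its links shorter than $r$. Hence $[\mathbf q(t)]<r$.

*Consensus.* For $t\ge t_1$, all agents are at $\mathbf x_1+\beta(t)\mathbf v_1$. ∎

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$, and put
$$\mu_n=n\int|\mathbf e^{\mathsf T}\mathbf z|\,d\sigma(\mathbf z),\qquad\|\mathbf e\|=1 .$$
Thus $\mu_1=1$, $\mu_2=4/\pi$ and $\mu_3=3/2$. The schedule for general graphs uses a classical fact [14]: every nonempty compact convex set $K\subset\mathbb R^n$ contains its *Steiner point*
$$n\int\mathbf z\,\max_{\mathbf y\in K}\mathbf z^{\mathsf T}\mathbf y\;d\sigma(\mathbf z).$$

**Lemma 5.** Contraction schedules exist with $\theta_0=1$ and the following coefficients for $1\le k<D$.

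| Graph | $\theta_k$ |
|---|---|
| tree | $(1-2k/D)_+$ |
| rectangular grid (product of two paths) | $(1-2(k-2)_+/D)_+$ |
| ring | $\min\{1,\ D/(2k)\}$ |
| any connected graph | $\min\{1,\ \mu_nD/(2k)\}$ |

*Proof.* Definition 3 prescribes $F_0$ and $F_D$, so let $1\le k<D$.

*Trees.* Regard the edges as unit segments and extend $\mathbf y$ affinely along them. The extension is $[\mathbf y]$-Lipschitz. Let $o$ be the midpoint of a longest path, so that every point is within $D/2$ of $o$. Let $F_k(\mathbf y)_i$ be the value of the extension at the point of the path from $o$ to $i$ whose distance from $o$ is $\theta_kd(o,i)$.

This point is within distance $k$ of $i$. As $k$ is an integer, only values in $\mathcal N_i^k$ are used. For adjacent $i,j$, either one lies on the path from $o$ to the other, or $o$ is interior to their edge. In both cases their two points are at distance $\theta_k$.

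*Grids.* Extend $\mathbf y$ bilinearly to the rectangle. The extension is $[\mathbf y]$-Lipschitz for the $\ell_1$ distance, and every point is within $D/2$ of the centre $o$. Evaluate the extension at $o+\theta_k(i-o)$. For $k\le2$ this is the identity. For $k>2$ the point is within $k-2$ of $i$, so the corners of its cell lie in $\mathcal N_i^k$. Adjacent agents again use points at distance $\theta_k$.

*Rings.* Let $F_k(\mathbf y)_i$ be the mean of $\mathbf y_{i-k},\dots,\mathbf y_{i+k}$. Consecutive means differ by $(\mathbf y_{i+k+1}-\mathbf y_{i-k})/(2k+1)$. The norm of this difference is at most $\min\{2k+1,D\}[\mathbf y]/(2k+1)\le\theta_k[\mathbf y]$.

*General graphs.* If $\mu_nD\ge2k$, use the identity. Otherwise define
$$\psi_{i,m}(\mathbf z)=\max_{l\in\mathcal N_i^m}\mathbf z^{\mathsf T}\mathbf y_l,\qquad F_k(\mathbf y)_i=\frac n{k+1}\sum_{m=0}^k\int\mathbf z\,\psi_{i,m}(\mathbf z)\,d\sigma(\mathbf z).$$
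This is an average of Steiner points, so property 2 holds.

For adjacent $i,j$, put $\Delta=\sum_{m=0}^k(\psi_{i,m}-\psi_{j,m})$. Since $\psi_{i,m}\le\psi_{j,m+1}$ and $\psi_{j,m}\le\psi_{i,m+1}$, telescoping gives
$$\Delta(\mathbf z)\le\psi_{i,k}(\mathbf z)-\mathbf z^{\mathsf T}\mathbf y_j,\qquad-\Delta(-\mathbf z)\le\psi_{j,k}(-\mathbf z)+\mathbf z^{\mathsf T}\mathbf y_i .$$
The sum $\psi_{i,k}(\mathbf z)+\psi_{j,k}(-\mathbf z)$ is at most $D[\mathbf y]$. Hence $\Delta(\mathbf z)-\Delta(-\mathbf z)\le(D+1)[\mathbf y]$. For every unit vector $\mathbf e$,
$$\mathbf e^{\mathsf T}\big(F_k(\mathbf y)_i-F_k(\mathbf y)_j\big)=\frac n{k+1}\int_{\mathbf e^{\mathsf T}\mathbf z>0}\mathbf e^{\mathsf T}\mathbf z\,\big(\Delta(\mathbf z)-\Delta(-\mathbf z)\big)\,d\sigma\le\frac{\mu_n(D+1)}{2(k+1)}[\mathbf y].$$
Finally, $(D+1)/(k+1)\le D/k$. ∎

### D. Exact Margins and Extremal Graphs

The necessary conditions (2) and (5) match the sufficient condition (7) as the diameter grows. The limit depends on the ratio $\nu$ of the stopping time $V/a$ to the network crossing time $\tau D$.

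**Proposition 2.** Fix $n$, $r$, $\epsilon$, $a$ and $\tau>0$. Consider a sequence of connected graphs and speed bounds with $D\to\infty$ and $V/(a\tau D)\to\nu\in(0,\infty]$. Define
$$B(s)=\int_0^s\Big(1-\frac u\nu\Big)_+du,\qquad\Gamma=\inf_{0<s<1/2}\frac{1}{B(s)}\Big(\frac r{1-2s}-b\Big).$$

(i) For every such sequence,
$$\frac{\epsilon}{B(\min\{1,\mu_n/2\})}\le\liminf\tau Dw^*\le\limsup\tau Dw^*\le\Gamma .$$

(ii) For trees and for rectangular grids, $\tau Dw^*\to\Gamma$.

(iii) For rings, $\tau Dw^*\to\epsilon/B(1/2)$.

Thus the upper bound in (i) is attained for every $n$, and the lower bound is attained for $n=1$. For $\nu=\infty$, the limits in (ii) and (iii) are
$$2(\sqrt r+\sqrt\epsilon)^2\qquad\text{and}\qquad2\epsilon. \tag{9}$$

*Proof.* *Upper bounds.* Let $\omega>0$, and suppose that $w=\omega/(\tau D)$ is feasible along a subsequence. Fix $0<s<\min\{1/2,\nu\}$. Apply Lemma 2 with
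$$\ell=D,\qquad k=\lfloor sD\rfloor,\qquad t=k\tau,\qquad M=\lfloor2V/(wL)\rfloor .$$
For terms of the sequence with $V=\infty$, let $M\to\infty$ instead. Since $wL\le\omega/\tau$ and $V\to\infty$, rounding $M$ is asymptotically negligible. Therefore
$$wt\to\omega s,\qquad\frac{at^2}{ML}\to\frac{\omega s^2}{2\nu},\qquad\frac{\ell}{L}\to\frac1{1-2s}.$$
Inequality (2) becomes $b+\omega B(s)\le r/(1-2s)$. If $\nu<1/2$, this extends to $s=\nu$ by continuity. It then extends to $\nu<s<1/2$, where $B$ is constant and the right side increases. Hence $\omega\le\Gamma$.

On rings, apply Lemma 3 with the same $k$ and $t$ and with $H=\lfloor V/w\rfloor$, or $H\to\infty$ if $V=\infty$. The limit is $b+\omega B(s)\le r$. Letting $s\uparrow\min\{1/2,\nu\}$ gives $\omega\le\epsilon/B(1/2)$.

*Lower bounds.* Each schedule in Lemma 5 obeys $\theta_k\le\Theta(k/D)+4/D$ for a continuous function $\Theta$ on $[0,1]$ with $\Theta(0)=1$:

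- for trees and grids, $\Theta(s)=(1-2s)_+$;
- for rings, $\Theta(s)=\min\{1,s_0/s\}$ with $s_0=1/2$;
- for general graphs, the same formula holds with $s_0=\mu_n/2$.

Apply Lemma 4 with $w=\omega/(\tau D)$ and $h=\tau D^{2/3}$. Then $a_0\to a$, $a_0\tau D/V\to1/\nu$ and $h/(\tau D)\to0$. Consequently,
$$w\beta((k+1)\tau+2h)=\omega B(k/D)+o(1),$$
uniformly in $0\le k<D$. Thus $w$ is eventually feasible, and eventually below $2V$, provided that
$$\max_{0\le s\le1}\Theta(s)\big(b+\omega B(s)\big)<r. \tag{10}$$

For $\Theta(s)=(1-2s)_+$, condition (10) holds whenever $\omega<\Gamma$.

For $\Theta(s)=\min\{1,s_0/s\}$, note that $B$ is nondecreasing and concave with $B(0)=0$, so $(b+\omega B(s))/s$ is nonincreasing. The maximum in (10) is therefore $b+\omega B(\min\{1,s_0\})$. Condition (10) holds whenever $\omega<\epsilon/B(\min\{1,s_0\})$. This proves (i)–(iii).

If $\nu=\infty$, then $B(s)=s$. The substitution $z=2s$ gives
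$$\Gamma=2\inf_{0<z<1}\Big(\frac r{1-z}+\frac\epsilon z\Big)=2(\sqrt r+\sqrt\epsilon)^2,$$
with the minimum at $z=\sqrt\epsilon/(\sqrt r+\sqrt\epsilon)$. ∎

**Remark 4.** The constants (9) depend on neither the actuation bound nor the dimension, but they depend strongly on the topology. A tree can shorten all its links from the first few messages onward, and its constant stays above $2r$ however small the slack. A ring cannot guarantee any contraction until information has travelled about $D/2$ hops, and its constant vanishes with $\epsilon$.

**Remark 5.** For $\nu\le1/2$, part (iii) reads $w^*\sim2a\epsilon/V$. Braking without communication is then asymptotically optimal on a ring. For finite $\nu>1/2$, the limit is $8\nu\epsilon/(4\nu-1)$, and braking alone is strictly suboptimal.

## IV. Networked Euler-Lagrange Systems

This section carries the bounds over to the agents considered in [1]:
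$$\mathbf M_i(\mathbf q_i)\ddot{\mathbf q}_i+\mathbf C_i(\mathbf q_i,\dot{\mathbf q}_i)\dot{\mathbf q}_i+\mathbf g_i(\mathbf q_i)=\mathbf f_i. \tag{11}$$

**Assumption 3.** The dynamics (11) are smooth on $\mathbb R^n$ and known to agent $i$. They obey
$$\mathbf 0\prec\lambda_{i1}\mathbf I\preceq\mathbf M_i\preceq\lambda_{i2}\mathbf I,\qquad\|\mathbf C_i\dot{\mathbf q}_i\|\le c_i\|\dot{\mathbf q}_i\|^2,\qquad\|\mathbf g_i\|\le\gamma_i .$$
The set of available forces contains the centred ball of radius $\underline f_i$ and lies in the centred ball of radius $\overline f_i$.

Componentwise saturation is a special case. For finite $V$, define
$$a^-=\min_i\frac{\underline f_i-\gamma_i-c_iV^2}{\lambda_{i2}},\qquad a^+=\max_i\frac{\overline f_i+\gamma_i+4c_iV^2}{\lambda_{i1}}.$$

**Proposition 3.** Let Assumption 3 hold, with $D\ge3$, $V<\infty$ and $a^->0$. The velocity margin of (11) satisfies
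$$\min\Big\{2V,\frac\epsilon{T(a^-)}\Big\}\le w^*\le\min\Big\{2V,\frac{34\,r}{T(a^+)}\Big\}.$$

*Proof.* Construct the trajectories in part (i) of the proof of Proposition 1 with $a=a^-$. Their speeds are at most $V$. The forces that generate them have norm at most $\lambda_{i2}a^-+c_iV^2+\gamma_i\le\underline f_i$, and each agent can compute its own force. This gives the lower bound.

Under any controller, $\|\ddot{\mathbf q}_i\|\le a^+$ as long as $\|\dot{\mathbf q}_i\|\le2V$. The speed starts at or below $V$, so it cannot exceed $2V$ before time $V/a^+$. Hence (1) holds with $a=a^+$ on $[0,V/a^+]$. Part (ii) of the proof of Proposition 1 uses (1) only at $t=w\ell/(2a)$ with $w\ell\le2V$, and at $t=T/10$. Both times lie in this interval. Lemma 1 does not depend on the dynamics, so the upper bound follows. ∎

**Remark 6.** If all $c_i=0$, every acceleration of norm at most $a^-$ is available and none exceeds $a^+$. The margin then lies between the double-integrator margins for $a^-$ and $a^+$. The constants (9) therefore remain exact for such heterogeneous agents when $D\to\infty$, $V/D\to\infty$, and $a^\pm$ stay in a compact subset of $(0,\infty)$.

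## V. Numerical Examples

This section evaluates the proved bounds for $r=1$ m, $\epsilon=0.25$ m and $\tau=0.1$ s, the values used in the delayed simulation of [1].

For $V=\infty$, (9) gives $w^*\sim45/D$ m/s on trees and $w^*\sim5/D$ m/s on rings. At equal diameter, the topology alone changes the asymptotic margin by a factor of nine.

For a finite network, take a ring of 200 double integrators, so that $D=100$, and let $a=10$ m/s².

| Setting | Margin (m/s) | Justification |
|---|---|---|
| no delay, $V\ge100$ m/s | $w^*\ge0.22$ | left side of (6) is below $\epsilon$ |
| delay, $V=100$ m/s | $0.05\le w^*\le0.07$ | braking; (5) with $k=49$, $H=1428$ |
| delay, $V=\infty$ | $0.024\le w^*\le0.052$ | left side of (6); (5) with $k=49$, $H\to\infty$ |

The upper bound in the last row holds for every finite $a$.

## VI. Conclusions

This paper has quantified how far connectivity-preserving consensus with bounded actuation and delays extends beyond MAS-s that start from rest. For double integrators on fixed graphs of diameter at least three, the smaller of the time to stop and the time to agree determines the velocity margin within a factor $34r/\epsilon$. Bounds of the same form hold for Euler-Lagrange agents with known dynamics and sufficient actuation. For large delayed networks whose speed bound grows at least in proportion to the diameter, matching impossibility proofs and controllers have given the exact asymptotic margins of trees, grids and rings.

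Two questions remain open. For $n\ge2$, the worst graph has not been identified: when $\nu=\infty$, the worst constant lies between $\max\{\epsilon,2\epsilon/\mu_n\}$ and $2\epsilon$. Also, the controllers use the graph, a common clock, exact models and velocity measurements. The upper bounds on the margin remain valid without these resources, but this paper does not show that they are then attained.

## References

[1] Y. Yang, D. Constantinescu and Y. Shi, "Connectivity-preserving consensus of multi-agent systems with bounded actuation," arXiv:1803.09309, 2018.

[2] M. Ji and M. Egerstedt, "Distributed coordination control of multiagent systems while preserving connectedness," *IEEE Trans. Robotics*, vol. 23, no. 4, 2007.

[3] M. M. Zavlanos, M. B. Egerstedt and G. J. Pappas, "Graph-theoretic connectivity control of mobile robot networks," *Proc. IEEE*, vol. 99, no. 9, 2011.

[4] K. Savla, G. Notarstefano and F. Bullo, "Maintaining limited-range connectivity among second-order agents," *SIAM J. Control Optim.*, vol. 48, no. 1, 2009.

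[5] Y. Yang, D. Constantinescu and Y. Shi, "Bounded connectivity-preserving coordination of networked Euler-Lagrange systems," arXiv:1804.00333, 2018.

[6] Y. Yang, Y. Shi and D. Constantinescu, "Connectivity-preserving coordination control of multi-agent systems with time-varying delays," arXiv:1803.08152, 2018.

[7] A. Abdessameud and A. Tayebi, "Synchronization of networked Lagrangian systems with input constraints," *Proc. IFAC World Congress*, 2011.

[8] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automatic Control*, vol. 57, no. 9, 2012.

[9] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[10] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," *Information and Control*, vol. 62, 1984.

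[11] A. D. Fekete, "Asymptotically optimal algorithms for approximate agreement," *Distributed Computing*, vol. 4, 1990.

[12] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, vol. 18, no. 4, 2006.

[13] D. Angluin, "Local and global properties in networks of processors," *Proc. ACM Symp. Theory of Computing*, 1980.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
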